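\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bS}{\mathbf{S}}

\begin{document}

\title{A Direct Proof of Negative Association in Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Limit theorems for tournaments often rest on negative dependence of the players' scores. For round-robin tournaments with independent matches this is supplied by a theorem of Malinovsky and Rinott: if $X_1,\ldots,X_n$ are independent and $g_1,\ldots,g_n$ are decreasing, then increasing functions of disjoint parts of the list $X_1,\ldots,X_n,g_1(X_1),\ldots,g_n(X_n)$ are negatively associated. We give a short self-contained proof that needs no conditioning, no closure property of negative association, and no auxiliary correlation inequality. A given change in one result can benefit at most one player, and this makes every integrand in a known telescoping formula for the covariance nonpositive. The same proof applies to knockout tournaments with equally strong players and any fixed draw, where negative association was proved for balanced draws by Su, Zou and Hu.
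\end{abstract}

\section{Introduction}\label{sec:int}

\subsection{Tournaments}
Suppose that $m$ players take part in $n$ matches with results $\bX=(X_1,\ldots,X_n)$, and let $\bS=(S_1,\ldots,S_m)$ be their final scores. Reversing the result of a duel helps only the player who had lost it. In this note we turn this remark into a direct proof of the main theorem of Malinovsky and Rinott \cite[Theorem 1]{MR}, which appears in full as Theorem \ref{th:main} below. We then show that the calculation in this proof also gives their other results on negative association, as well as a later one of Su, Zou and Hu \cite{SZH}.

\subsection{Two notions of negative dependence}
All functions are assumed measurable. The words \emph{increasing} and \emph{decreasing} are meant weakly and coordinatewise, whereas to \emph{raise} or \emph{lower} a quantity is to change it strictly. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

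\begin{definition}[\cite{JP}]
The vector $\bS$ is \emph{negatively associated} (NA) if
\begin{equation}\label{eq:NA}
\Cov\bigl(\varphi(S_j,\,j\in I),\ \psi(S_j,\,j\in J)\bigr)\le 0
\end{equation}
for all disjoint $I,J\subseteq\{1,\ldots,m\}$ and all increasing $\varphi,\psi$ for which the covariance exists.
\end{definition}

By truncation and dominated convergence, it is enough to consider bounded $\varphi$ and $\psi$.

\begin{definition}[\cite{JP}]
The vector $\bS$ is \emph{negatively orthant dependent} (NOD) if, for all real $s_1,\ldots,s_m$, we have $P(S_j\le s_j\text{ for all }j)\le\prod_jP(S_j\le s_j)$ and $P(S_j>s_j\text{ for all }j)\le\prod_jP(S_j>s_j)$.
\end{definition}

Repeated use of \eqref{eq:NA} with indicators and their negatives shows that an NA vector is NOD.

\subsection{Motivation}

\subsubsection{Negative dependence and tournaments}
Huber \cite{Huber} proved the lower orthant inequality for round-robin tournaments in which each match is won or lost, and Malinovsky and Moon \cite{MM} extended it to integer rewards. Malinovsky and Rinott \cite{MR} obtained NA for all these models from Theorem \ref{th:main}; see \cite{M26} for a recent application to extreme scores.

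Their proof has three steps. An independent copy is used to show that each pair $(X_i,g_i(X_i))$ is NA. The pairs are then combined by Property $P_7$ of Joag-Dev and Proschan \cite{JP}, which says that a union of independent NA families is NA. Finally, Property $P_6$ of \cite{JP} allows one to pass to increasing functions of disjoint subfamilies. The multivariate work is in $P_7$. To prove it, one conditions on a family, splits the covariance into a mean of conditional covariances and a covariance of conditional means, and checks that these means are again increasing functions of disjoint sets of variables. This is repeated for each new family.

One can also condition on the matches that are not played between $I$ and $J$, reverse the sign of some of the other results, and quote Harris's inequality \cite{Harris} that increasing functions of independent variables are nonnegatively correlated. This only moves the work elsewhere. Harris's inequality is itself the case $m=2$, $A_1=B_2=\{1,\ldots,n\}$, $g_i(x)=-x$ of Theorem \ref{th:main}, and its usual proof again consists of a one-variable case, conditioning, and induction.

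\subsubsection{The present proof and its sources}
Our proof uses the device of the first step above, the exchange of a variable with an independent copy, and applies it directly to the covariance in \eqref{eq:NA}. A telescoping sum then takes the place of the other two steps. There is no separate one-variable case, no intermediate family has to be shown to be NA, and no monotonicity has to be carried through conditional expectations. The only inequality holds pointwise. Since the argument makes no use of an order on the results, it also covers fixed-draw knockout tournaments, for which \cite{MR} and \cite{SZH} introduce separate preservation results.

The covariance formula, which we derive in the proof, is not new. It is a one-sided, fixed-order form of an identity of Chatterjee \cite[Lemma 2.3]{Chat}; for variances the fixed-order form appears in \cite[Lemma 1]{BLZ}. Deducing correlation inequalities from covariance representations is an established method, see, e.g., \cite{Priv}, and treating one match at a time goes back to \cite{Huber}. What we add is the single-beneficiary property $(*)$ below, its adaptive version in Theorem \ref{th:adapt}, and the observation that they fix the sign of every term of the formula.

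\subsection{Constant-sum round-robin tournaments}\label{sec:RR}
Each pair of players $i<j$ divides a fixed reward $r_{ij}\ge0$. Player $i$ receives $X_{ij}\in[0,r_{ij}]$ and player $j$ receives $X_{ji}=r_{ij}-X_{ij}$. The variables $X_{ij}$, $i<j$, are independent, with arbitrary distributions. The score of player $i$ is $S_i=u_i(X_{ij},\,j\ne i)$, where $u_i$ is increasing, for example the sum. This includes the models of \cite{Huber} and \cite{MM}, binomial rewards, and chess with draws.

\subsection{Random-sum games}\label{sec:RS}
Here there are $n$ independent rounds. The result of round $k$ is a payoff vector $X_k=(X_{k,1},\ldots,X_{k,m})$, which is assumed to be NA. The scores are $S_j=u_j(X_{1,j},\ldots,X_{n,j})$ with $u_j$ increasing.

\subsection{Knockout tournaments}\label{sec:KO}
A \emph{draw} is a rooted tree whose leaves are the $m$ players and whose $m-1$ internal nodes, the matches, have two children each. A match is contested by the two players who come up from its children, and only the winner goes on. The score $S_j$ counts the wins of player $j$. The players are \emph{equally strong} if each match is decided by a fresh fair coin. A draw is \emph{balanced} if $m=2^\ell$ and all leaves have depth $\ell$; other trees correspond to byes. In a \emph{random draw} the players are placed on the leaves in uniformly random order.

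\section{Negative association and round-robin tournaments}\label{sec:main}

\begin{theorem}[{\cite[Theorem 1]{MR}}]\label{th:main}
Let $X_1,\ldots,X_n$ be independent real random variables, and let $g_1,\ldots,g_n$ be decreasing. Let $A_1,\ldots,A_m$ be pairwise disjoint subsets of $\{1,\ldots,n\}$, and likewise $B_1,\ldots,B_m$. For any increasing functions $f_1,\ldots,f_m$, the variables
\[
S_j=f_j\bigl((X_i)_{i\in A_j},\,(g_i(X_i))_{i\in B_j}\bigr),\qquad j=1,\ldots,m,
\]
are NA.
\end{theorem}

\begin{proof}
Write $S_j=h_j(\bX)$. Raising the $k$th coordinate can raise $h_j$ only if $k\in A_j$, and lowering it can raise $h_j$ only if $k\in B_j$. Hence:
\begin{itemize}
\item[$(*)$] For all $k,s,t$, there is at most one $j$ such that changing the $k$th coordinate from $s$ to $t$ raises $h_j$ for some values of the other coordinates.
\end{itemize}

Take disjoint $I,J$ and bounded increasing $\varphi,\psi$, and put $F=\varphi(h_j,\,j\in I)$ and $G=\psi(h_j,\,j\in J)$. Let $\bX^*$ be an independent copy of $\bX$, let $\bW^k$ be $\bX$ with $X_k$ replaced by $X_k^*$, and set
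\[
\bZ^k=(X_1,\ldots,X_k,X^*_{k+1},\ldots,X^*_n),\qquad D_k=G(\bZ^k)-G(\bZ^{k-1}).
\]
Exchanging $X_k$ and $X_k^*$ preserves the joint law, and turns $\bX$ into $\bW^k$ and $D_k$ into $-D_k$. Thus $E[F(\bX)D_k^-]=E[F(\bW^k)D_k^+]$. Since $\sum_{k=1}^nD_k=G(\bX)-G(\bX^*)$,
\begin{equation}\label{eq:key}
\Cov\bigl(F(\bX),G(\bX)\bigr)=\sum_{k=1}^nE\bigl[F(\bX)D_k\bigr]
=\sum_{k=1}^nE\bigl[\bigl(F(\bX)-F(\bW^k)\bigr)D_k^+\bigr].
\end{equation}
If $D_k>0$, then changing the $k$th coordinate from $X_k^*$ to $X_k$ raises a score in $J$. By $(*)$ this change cannot raise a score in $I$, so $F(\bX)\le F(\bW^k)$. Every integrand in the last sum is therefore nonpositive.
\end{proof}

As in \cite{MR}, the sets $A_j$ and $B_j$ may overlap, so that $h_j$ need not be monotone. The application to round-robin tournaments is immediate.

\begin{proposition}[{\cite[Proposition 1]{MR}}]
The scores in the model of Section \ref{sec:RR} are NA, and hence NOD.
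\end{proposition}

\begin{proof}
Index the matches by the pairs $(i,j)$ with $i<j$. In Theorem \ref{th:main} take $g_{ij}(x)=r_{ij}-x$, $A_i=\{(i,j):j>i\}$ and $B_i=\{(j,i):j<i\}$.
\end{proof}

Formula \eqref{eq:key} holds for all bounded $F,G$ and for independent $X_k$ with values in any measurable spaces. Its first equality suffices for random-sum games.

\begin{theorem}[{\cite[Theorem 2]{MR}}]\label{th:RS}
In the model of Section \ref{sec:RS}, with independent NA payoff vectors, the scores are NA.
\end{theorem}

\begin{proof}
Define $F$ and $G$ as before, and fix all variables except $X_k$ and $X_k^*$. Then $F(\bX)D_k=a(X_k)[b(X_k)-b(X_k^*)]$, where $a$ and $b$ are increasing functions of the payoffs to $I$ and to $J$, respectively. The mean of this expression is $\Cov(a(X_k),b(X_k))\le0$. By Fubini's theorem each term of the first sum in \eqref{eq:key} is nonpositive.
\end{proof}

\section{Knockout tournaments}\label{sec:knock}
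This section gives further uses of the argument. Nothing in it is needed for Theorem \ref{th:main}.

\subsection{Knockout tournaments with a random draw}
For balanced draws the next result is \cite[Proposition 2]{MR}. It is deduced there from the NA property of random permutations \cite[Theorem 2.11]{JP}. That property can also be read off \eqref{eq:key}; for a related approach through the FKG inequality, see \cite{DPR}.

\begin{proposition}
In a knockout tournament with equally strong players and a random balanced draw, the scores are NA.
\end{proposition}

\begin{proof}
As noted in \cite{MR}, $\bS$ is a uniformly random permutation of a fixed list $c_1\le\cdots\le c_m$. We may therefore take independent uniform variables $X_1,\ldots,X_m$ on $[0,1]$ and give the score $c_r$ to the player with the $r$th smallest of them, breaking ties by index. In \eqref{eq:NA} we may enlarge $J$ to the complement of $I$. We may then replace $\varphi$ and $\psi$ by their averages over all orders of their arguments, which by exchangeability leaves the covariance unchanged. Define $F$ and $G$ as before.

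When the $k$th coordinate is raised, player $k$ overtakes other players one at a time. Overtaking a member of the same group changes neither $F$ nor $G$. Overtaking a member of the other group moves the group of $k$ up and the other group down. Thus, in each coordinate, one of $F,G$ is increasing and the other is decreasing. Hence $D_k>0$ implies $F(\bX)\le F(\bW^k)$, and \eqref{eq:key} gives \eqref{eq:NA}.
\end{proof}

\subsection{Knockout tournaments with a non-random draw}
For equally strong players and a fixed balanced draw, it is asserted in \cite{MR} that the scores are NOD but need not be NA. Su, Zou and Hu \cite{SZH} pointed out that the test functions in the proposed counterexample are not increasing. They proved that the scores are in fact NA, by induction over the rounds, using $P_7$ and a preservation lemma with three hypotheses on conditional distributions \cite[Lemma 3.8 and Theorem 3.9]{SZH}.

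We do not use the preservation result \cite[Theorem 3]{MR}, which needs an additional assumption, such as the stochastic monotonicity imposed in \cite{SZH}. Indeed, if $B$ is a fair bit, the vectors $(B,1-B)$ and $(0,2B)$ satisfy its hypotheses, but their sum $(B,1+B)$ violates both orthant inequalities. Instead we observe that the proof of Theorem \ref{th:main} allows the beneficiary of a change to depend on the earlier results.

\begin{theorem}\label{th:adapt}
Let $X_1,\ldots,X_n$ be independent, with values in arbitrary measurable spaces, and let $S_j=h_j(\bX)$, $j=1,\ldots,m$, be real-valued. Suppose that for all $k$, all $x_1,\ldots,x_{k-1}$ and all $s,t$, there is at most one $j$ such that
\[
h_j(x_1,\ldots,x_{k-1},t,\mathbf{y})>h_j(x_1,\ldots,x_{k-1},s,\mathbf{y})
\quad\text{for some }\mathbf{y}=(y_{k+1},\ldots,y_n).
\]
Then $S_1,\ldots,S_m$ are NA.
\end{theorem}

\begin{proof}
The proof of Theorem \ref{th:main} uses $(*)$ only to compare the change from $\bZ^{k-1}$ to $\bZ^k$ with the change from $\bW^k$ to $\bX$. All four vectors begin with $X_1,\ldots,X_{k-1}$, so the present assumption suffices.
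\end{proof}

The beneficiary cannot be allowed to depend on the later results as well. For two independent fair bits, changing one bit while fixing the other alters only one of $\min(X_1,X_2)$ and $\max(X_1,X_2)$, yet these variables have covariance $1/16$.

\begin{proposition}\label{prop:fixed}
In a knockout tournament with equally strong players and any fixed draw, balanced or not, the scores are NA, and hence NOD.
\end{proposition}

\begin{proof}
Number the matches so that each comes after all those below it in the tree. Let $X_k\in\{\text{left},\text{right}\}$ be the side from which the winner of match $k$ arrives. These variables are independent fair coins. The score of a player is the length of the initial run of matches, on the path from that player's leaf to the root, whose results point toward the leaf.

The results $x_1,\ldots,x_{k-1}$ determine the two contestants in match $k$. For any other player, either match $k$ is not on the path or the run has already ended, so the score does not depend on $x_k$. Changing $x_k$ ends the run of the former winner at match $k$. Hence it can raise only the score of the new winner, whatever the later coordinates are, and Theorem \ref{th:adapt} applies.
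\end{proof}

Only independence of the $X_k$ was used, so each match may favor one of its two sides with its own fixed probability. Unequal strengths attached to the players are not covered, since the $X_k$ are then in general dependent.

\end{document}
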